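\documentclass{article}
\usepackage[margin=1.18in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Bh}{\mathsf{B}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
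\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{Estimating the Deformation of a Kernel on the Sphere:\\
Harmonic Coupling and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a deformation of the sphere can be estimated from
one realization of a Gaussian random field. An isotropic field is composed
with a normalized linear map $s\mapsto gs/|gs|$ and observed without noise at
$n$ independent sites, whose density is bounded above and below. The radial
family is known, while the variance, the range and $g$ are unknown and lie in
the interior of a compact set. For the families considered here, we prove
that the maximum likelihood estimator of the deformation is asymptotically
normal and efficient, at a rate given by an explicit sum of harmonic coupling
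numbers. The rate is $n^{-1/2}$ for Mat\'ern kernels of smoothness
$3/2,5/2,\dots$, and $n^{-3/4}$ for the Wendland kernels with the same native
spaces and support radius below $2$. It is $n^{-1}$ for the inverse
multiquadric and $n^{-3/2}$ for the Gaussian kernel. In the last case the
limiting covariance is explicit and does not depend on the sampling density.
The results also cover the axis and the strength of a nontrivial axial
deformation, which answers a question of J\"ager and Stallbauer.
\end{abstract}

%% ============================================================
\section{Introduction}

Deforming the domain of an isotropic kernel is a classical way to obtain a
nonstationary covariance function \cite{SG}. On the sphere, J\"ager and
Stallbauer \cite{JS} studied the axial deformation
\begin{equation}\label{eq:axial}
 T_{u,\beta}(s)=\frac{A_{u,\beta}s}{|A_{u,\beta}s|},\qquad
 A_{u,\beta}=I+(\beta-1)uu^\top .
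\end{equation}
They computed how it couples spherical harmonics and showed that it preserves
Sobolev native spaces. In their experiments the variance, the range, the axis
$u$ and the strength $\beta$ are fitted by maximum likelihood, from noiseless
values at random sites, with Mat\'ern, Wendland and Gaussian kernels. They
leave open how accurately $u$ and $\beta$ can be estimated
\cite[Section~6]{JS}.

For deformed fields in the plane, Anderes and Stein \cite{AS} proposed an
estimator based on one realization, and Anderes and Chatterjee \cite{AC}
proved consistency of a quadratic variation estimator for nondifferentiable
fields on grids. Likelihood theory on a fixed domain has mostly been
developed for stationary fields. Castruccio \cite{Cas} proves efficiency for
possibly anisotropic spectral densities with a power-law expansion; see also
\cite{SW}. That theory excludes spectra which decay faster than every power,
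as well as some oscillating ones. The results of \cite{BFFP} for generalized
Wendland kernels require more smoothness at the edge of the support than the
classical Wendland functions have. That a singularity at this edge can be
detected from the data is known from the triangular covariance \cite{Stein}.
Maximum likelihood for the stationary Gaussian kernel is studied in
\cite{XS,QBL}. None of these results covers the model of \cite{JS}.

Here we answer the question for all three radial families of \cite{JS} and
for a class of rapidly decaying spectra. We allow every map
$s\mapsto gs/|gs|$ with $g\in\SL_3(\R)$. The sites are independent with a
density bounded above and below, there is no nugget, the radial family is
correctly specified, and the likelihood is maximized over a compact set. If
$\kappa_\ell$ is the spectrum of the isotropic kernel, the optimal error has
the order
\begin{equation}\label{eq:law}
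 \Bigl(\sum_{\ell\le\sqrt n}\ell\,\chi_\ell^2\Bigr)^{-1/2},
 \qquad
 \chi_\ell=\frac{\ell\kappa_\ell-(\ell+3)\kappa_{\ell+2}}
 {\sqrt{\kappa_\ell\kappa_{\ell+2}}}.
\end{equation}
Maximum likelihood attains this order, and at regular points of the parameter
set it attains the optimal constant (Theorem~\ref{thm:main}). The coupling
numbers $\chi_\ell$ behave very differently for the standard kernels.
\begin{center}
\begin{tabular}{lll}
\toprule
Radial family & Size of $\chi_\ell$ & Optimal error\\
\midrule
Mat\'ern, smoothness $k+\frac12$, $k=1,2,\dots$ & $1$ & $n^{-1/2}$\\
Wendland $\phi_{3,k}$, $k=1,2,\dots$, radius $<2$
 & $\ell^{1/2}$, oscillating & $n^{-3/4}$\\
Inverse multiquadric & $\ell$ & $n^{-1}$\\
Gaussian & $\ell^2$ & $n^{-3/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first two families have the same native space, so the native space does
not determine the rate. Every exponent $\ge1/2$ occurs for some spectrum. For
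the Gaussian kernel with range $\rho_0$ and an interior value $\beta_0\ne1$,
we obtain
\[
 n^{3/2}\log(\widehat\beta_n/\beta_0)\Rightarrow
 N\bigl(0,\,45/(2\rho_0^4)\bigr)
\]
for every admissible sampling density. In this case the deformation is
estimated more accurately than the variance and the range, whose errors have
the orders $n^{-1/2}$ and $n^{-1}$.

First-order coupling formulas, and information sums like the one in
\eqref{eq:law}, are familiar in cosmology, where the harmonic coefficients
are treated as data \cite{OH,HL}. Our task is to justify them for the exact
likelihood of $n$ scattered values. Outside the Mat\'ern case the score is an
unbounded operator, so aliasing and clusters of sites have to be controlled.
Distant maxima of the likelihood must also be excluded. For this we use the
rotational symmetry of the undeformed field to turn a large deformation into
a small one. The final step, from a separation bound to the limit law,
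follows Ibragimov and Has'minskii \cite{IH}, whose method is also used in
\cite{QBL}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:samples} shows
that $n$ point values essentially carry the harmonic degrees up to order
$\sqrt n$. Section~\ref{sec:estimation} contains the main theorems, and
Section~\ref{sec:examples} applies them to the axis, the strength and a test
of isotropy. The appendices prove the auxiliary estimates.

%% ============================================================
\section{Preliminaries}\label{sec:prelim}

All functions are real-valued. We write $\|\cdot\|$ for the norm of
$L^2(\Sph)$ and for operator norms, $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt norm, and $|\cdot|$ for the Euclidean norm of vectors and of
$3\times3$ matrices.

\subsection{Spherical harmonics and sampling inequalities}

Let $\Pi_\ell$ be the projection onto the harmonics of degree $\ell$. Its
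kernel is $\frac{2\ell+1}{4\pi}P_\ell(s\cdot s')$, and $-\Delta$ acts on its
range as $\Lambda_\ell=\ell(\ell+1)$. The range of $\Pi_{\le M}$ is the space
$\Pol_M$ of spherical polynomials of degree at most $M$. For a signed measure
$\mu$,
\begin{equation}\label{eq:TV}
 \|\Pi_\ell\mu\|^2\le\frac{2\ell+1}{4\pi}\|\mu\|_{\TV}^2 .
\end{equation}
We say that an operator $A$ \emph{has blocks $O(m_\ell)$} if
$\Pi_kA\Pi_\ell=0$ for $|k-\ell|>4$ and $\|\Pi_kA\Pi_\ell\|\le Cm_\ell$
otherwise. If $m_{\ell+1}\asymp m_\ell$, this implies
\begin{equation}\label{eq:banded}
 |\langle Af,f\rangle|\le C\sum_\ell m_\ell\|\Pi_\ell f\|^2 .
\end{equation}

We use the sampling inequalities of \cite{JSW,MNW}. There are absolute
constants $c_0,C>0$ such that, if a finite set $\cY\subset\Sph$ has fill
distance at most $2q$ and $N\le c_0/q$, then
\begin{equation}\label{eq:MZ}
 \|f\|_\infty\le2\max_{\cY}|f|,\qquad
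 \|f\|^2\le Cq^2\sum_{y\in\cY}f(y)^2,\qquad f\in\Pol_N .
\end{equation}
The following counterpart for separated sets is also standard; compare
\cite{NSWW}.

\begin{lemma}\label{lem:separated}
Let the points of $\cY$ have mutual distances at least $q$, let $M\ge C/q$,
and let $\mu=\sum_{y\in\cY}a_y\delta_y$. Then
$\|\Pi_{\le M}\mu\|^2\asymp M^2|a|^2$. For every $y\in\cY$ there is
$f\in\Pol_M$ with $f(y)=1$, $f=0$ on $\cY\setminus\{y\}$ and
$\|f\|_\infty\le2$.
\end{lemma}

\begin{proof} See Appendix~\ref{app:sites}. \end{proof}

\subsection{Radial families}

We identify an isotropic kernel with the operator
$K=\sum_\ell\kappa_\ell\Pi_\ell$. Its spectrum has the form
$\kappa_\ell(v,b)=e^v\kappa_\ell(0,b)$, where the range parameter $b$ lies in
an open interval. Put $\psi_\ell=\partial_b\log\kappa_\ell$, and let $r$ be
the chordal distance. We consider three types of families, each with two
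exponents $\alpha$ and $\gamma$. In the first two,
$\tau\in\{5/2,7/2,\dots\}$ is fixed.

\begin{enumerate}[leftmargin=2.5em]
\item[(M)] The Mat\'ern kernel of smoothness $\tau-1$, variance $\sigma^2$
and range $\rho=e^b$, with $e^v=\sigma^2\rho^{2-2\tau}$. Here $\alpha=0$ and
$\gamma=-1$.
\item[(W)] The Wendland kernel $\sigma^2\phi_{3,\tau-3/2}(r/\rho)$ of
\cite[Ch.~9]{Wen}, with $\rho=2\sin(b/2)$, $0<b<\pi$, and
$e^v=\sigma^2\rho^{2-2\tau}$. Here $\alpha=\gamma=1/2$.
\item[(S)] A smooth family of index $\alpha>0$, with
$\gamma=\min\{\alpha,1\}$. This means that the $\kappa_\ell$ are positive and
$C^2$ in $b$, and that, as $\ell\to\infty$, locally uniformly in $b$,
\[
 \sqrt{\kappa_\ell/\kappa_{\ell+2}}-1\asymp\ell^{\alpha-1},\qquad
 \psi_\ell\sim\ell^\gamma,\qquad \partial_b\psi_\ell=O(\ell^\gamma).
\]
\end{enumerate}

The Mat\'ern and Wendland kernels of \cite{JS} have $\tau=5/2$. The Gaussian
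kernel is of type (S) with $\alpha=2$; see Section~\ref{sec:examples}.

In case (S), let $\Phi(x)=x^\alpha$ if $\alpha\le1$ and
$\Phi(x)=x\log(e+x)$ if $\alpha>1$. Summing
$\log(\kappa_\ell/\kappa_{\ell+2})$ gives
\begin{equation}\label{eq:Sdecay}
 ce^{-C\Phi(\ell)}\le\kappa_\ell\le Ce^{-c\Phi(\ell)},
 \qquad
 \log\kappa_\ell=(1-\alpha)\log\ell!+O(1+\ell)\ \text{ if }\alpha>1 .
\end{equation}
Note that $\Phi(tx)\ge t^\gamma\Phi(x)$ for $t\ge1$. For the other two types
we need finer information.

\begin{lemma}\label{lem:spectra}
In cases (M) and (W) we have $\kappa_\ell\asymp(1+\ell)^{-2\tau}$. In case
(M),
\[
 \kappa_\ell/\kappa_{\ell+2}=1+4\tau/\ell+O(\ell^{-2}).
\]
In case (W), put $\varphi_\ell=(\ell+\frac12)b-\frac\pi4-\tau\pi$. There are
$C_\tau>0$ and a continuous function $\zeta$ without zeros such that
\begin{gather*}
 \kappa_\ell=C_\tau e^v\ell^{-2\tau}
 \bigl(1+\zeta(b)\ell^{-1/2}\cos\varphi_\ell+O(\ell^{-1})\bigr),\\
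 \psi_\ell=-\zeta(b)\ell^{1/2}\sin\varphi_\ell+O(1),\qquad
 \partial_b\psi_\ell=O(\ell^{3/2}).
\end{gather*}
All estimates are locally uniform in $(v,b)$.
\end{lemma}

\begin{proof} See Appendix~\ref{app:spectra}. \end{proof}

\subsection{Deformed kernels and local parameters}

For $g\in\SL_3(\R)$, let $T_g(s)=gs/|gs|$, so that $T_gT_{g'}=T_{gg'}$. For
$\theta=(v,b,g)$, set
\[
 K_\theta(s,s')=K(T_gs,T_gs'),
\]
where $K$ has the spectrum $\kappa_\ell(v,b)$. The matrices $g$ and $Qg$,
$Q\in\SO(3)$, give the same kernel, and we regard them as the same parameter.
The axial deformation \eqref{eq:axial} corresponds to
$g=\beta^{-1/3}A_{u,\beta}$.

The sites $x_1,x_2,\dots$ are independent, with a common density that is
bounded above and bounded away from zero. Given the sites, we observe a
centered Gaussian field $Z$ with covariance $K_\theta$ at $x_1,\dots,x_n$.
The covariance matrix is $\Sigma=\Sigma_n(\theta)$. Statements about $Z$ are
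conditional on the sites.

Throughout, $L=\sqrt n$, and $\mathfrak p$ is the space of symmetric
$3\times3$ matrices with trace zero. For
$h=(h_1,h_2,H)\in\R^2\times\mathfrak p$, define
\begin{equation}\label{eq:local}
 \theta\oplus h=\bigl(v+L^{-1}h_1,\ b+L^{-1-\gamma}h_2,\
 \exp(L^{-1-\alpha}H)\,g\bigr).
\end{equation}
By the polar decomposition, every parameter equals $\theta\oplus h$ for
exactly one $h$. In case (M) the range is not rescaled, because the
information about it stays bounded, as it does in the plane \cite{Zhang}.

All estimates below are uniform for $\theta$ in an arbitrary compact set,
which we enlarge when necessary. The constants $c,C>0$ may depend on this
set, on the radial family and on the bounds for the density.

\subsection{A distance between Gaussian laws}

The Hellinger affinity of $N(0,\Sigma)$ and $N(0,\Sigma')$ is
$e^{-\Bh(\Sigma,\Sigma')}$, where
\[
 \Bh(\Sigma,\Sigma')=\frac12\sum_j\log\cosh
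 \bigl(\log s_j(\Sigma^{-1/2}\Sigma'^{1/2})\bigr)
\]
and $s_j$ denotes the $j$-th largest singular value. Passing to a statistic
cannot increase $\Bh$. If $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I+R$ has its
spectrum in $[c,C]$, then $\Bh\asymp\|R\|_{\HS}^2$. Moreover,
\begin{equation}\label{eq:triangle}
 \Bh(\Sigma,\Sigma'')\le2\Bh(\Sigma,\Sigma')+2\Bh(\Sigma',\Sigma'').
\end{equation}
Indeed, the vector $\log s(AA')$ is majorized by $\log s(A)+\log s(A')$
\cite[Ch.~III]{Bha}. The function $f=\log\cosh$ is convex and satisfies
$f(2x)\le4f(x)$, so $f(x+y)\le2f(x)+2f(y)$. We abbreviate
$\Bh_n(\theta,\theta')=\Bh(\Sigma_n(\theta),\Sigma_n(\theta'))$. This
quantity is nondecreasing in $n$.

%% ============================================================
\section{Point samples and harmonic degrees}\label{sec:samples}

For $a\in\R^n$, put
\[
 Fa=F_\theta a=K^{1/2}\sum_{i=1}^na_i\delta_{y_i}\in L^2(\Sph),
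 \qquad y_i=T_gx_i .
\]
Then $\Sigma=F^*F$. Let $V$ be the range of $F$ and $\Proj$ the orthogonal
projection onto $V$. In this section we compare $V$ with the polynomials of
degree about $L$. High degrees are measured by
\[
 \cW=\sum_\ell w_\ell\Pi_\ell,\qquad w_\ell=1+\ell/L .
\]

\subsection{Geometry of the sites}

For each $m$, fix a partition $\mathcal Q_m$ of $\Sph$ into $m$ cells of
equal area and diameter at most $Cm^{-1/2}$ \cite{RSZ}.

\begin{lemma}\label{lem:sites}
Almost surely, the sites $x_1,\dots,x_n$ have the following properties for
all large $n$.
\begin{enumerate}[label=(\alph*)]
\item Their mutual distances are at least $n^{-2}$, and their fill distance
is at most $n^{-1/3}$.
\item For every $t\ge1$, at most $Cnt^{-3/2}$ of them have a neighbour
within distance $1/(tL)$.
\item The numbers $N_\Omega$ of sites in the cells satisfy
$\sum_{\Omega\in\mathcal Q_n}e^{N_\Omega}\le Cn$.
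\item For every rational $\delta\in(0,1)$ and $n\ge n_0(\delta)$, at most
$2ne^{-c/\delta}$ cells of $\mathcal Q_{\lceil\delta n\rceil}$ are empty.
\end{enumerate}
\end{lemma}

\begin{proof} See Appendix~\ref{app:sites}. \end{proof}

From now on we fix such a sequence of sites and take $n$ large. The maps
$T_g$ are uniformly bi-Lipschitz, so they change distances only by bounded
factors.

\subsection{An inverse inequality}

Clusters of sites produce elements of $V$ of high degree. The next result
shows that there are few of them.

\begin{proposition}\label{prop:inverse}
Let $\nu=2\alpha+\frac12$. For every $t\ge1$ there is a set
$J_t\subset\{1,\dots,n\}$, independent of $\theta$, which omits at most
$Cnt^{-\nu}$ indices and satisfies
\begin{equation}\label{eq:inverse}
 \|\cW^pFa\|\le C_p\,t^p\|Fa\|
 \qquad\text{whenever }\operatorname{supp}a\subset J_t .
\end{equation}
Here $0\le p\le1$ in cases (M) and (W), and $p\ge0$ in case (S). The smallest
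eigenvalue of $\Sigma$ is at least $n^{-C}$ in cases (M) and (W), and at
least $e^{-n}$ in case (S).
\end{proposition}

\begin{proof}
Write $\mu=\sum_ia_i\delta_{y_i}$. Consider first (M) and (W). If the support
of $\mu$ is $q$-separated and $M\asymp1/q$, then
Lemma~\ref{lem:separated}, summed over dyadic ranges of degrees, gives
\begin{equation}\label{eq:sobtail}
 \|K^{1/2}\mu\|^2\ge cq^{2\tau-2}|a|^2,\qquad
 \sum_{\ell>M}(q\ell)^{2p}\kappa_\ell\|\Pi_\ell\mu\|^2
 \le Cq^{2\tau-2}|a|^2 .
\end{equation}
The sum converges since $p\le1<\tau-1$. Let $J_t$ consist of the sites with
no neighbour within distance $1/(tL)$. As $\nu\le3/2$,
Lemma~\ref{lem:sites}(b) bounds the number of omitted sites. Taking
$q=c/(tL)$ in \eqref{eq:sobtail} proves \eqref{eq:inverse}, and taking
$q=cn^{-2}$ proves the eigenvalue bound.

In case (S), keep up to $k=\min\{\lfloor t\rfloor,\lceil2\log n\rceil\}$
sites in each cell of $\mathcal Q_n$. By Lemma~\ref{lem:sites}(c), this omits
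at most $Cne^{-k}$ sites, and none if $k=\lceil2\log n\rceil$. A greedy
colouring splits the remaining points $y_i$ into at most $Ck$ classes, each
of which is $c/L$-separated.

Fix a remaining point $y_i$ and a class. Their union is $c/(2L)$-separated
after the removal of at most one point $y\ne y_i$. We use
Lemma~\ref{lem:separated} for the separated set and the factor
$(1-s\cdot y)/(1-y_i\cdot y)$ for the removed point. The product over all
classes is a polynomial $f$ of degree at most $CkL$, with
$\|f\|_\infty\le n^{Ck}$ and $\int f\dd\mu=a_i$. Hence
$|a_i|\le\|K^{-1/2}f\|\,\|Fa\|$, and \eqref{eq:Sdecay} gives
\[
 \|\mu\|_{\TV}\le e^{C\Phi(kL)}\|Fa\| .
\]
For $k=\lceil2\log n\rceil$ this yields the eigenvalue bound. By
\eqref{eq:TV} and \eqref{eq:Sdecay},
\[
 \|\cW^p\Pi_{>M}Fa\|\le C_pe^{-c\Phi(M)}\|\mu\|_{\TV}\le C_p\|Fa\|
\]
if $M$ is a large multiple of $kL$. For $\ell\le M$ we have $w_\ell\le Ct$.
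This proves \eqref{eq:inverse}.
\end{proof}

\begin{corollary}\label{cor:matrix}
Let $\varepsilon=1/(16\alpha+4)$. Suppose that a symmetric matrix $A$
satisfies
\[
 |a^\top Aa|\le\Gamma L^{-1}t^{\alpha+1/8}\,a^\top\Sigma a
 \qquad\text{for all }t\ge1\text{ and }\operatorname{supp}a\subset J_t .
\]
Then $\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\HS}\le C\Gamma$ and
$\|\Sigma^{-1/2}A\Sigma^{-1/2}\|\le C\Gamma n^{-\varepsilon}$.
\end{corollary}

\begin{proof}
For $t=C(n/j)^{1/\nu}$, the set $J_t$ omits fewer than $j/2$ indices. We have
$(\alpha+\frac18)/\nu=\frac12-\varepsilon$. The min--max principle, applied
to $A$ and $-A$, therefore gives
$s_j(\Sigma^{-1/2}A\Sigma^{-1/2})\le C\Gamma L^{-1}(n/j)^{1/2-\varepsilon}$
for $1\le j\le n$. Both bounds follow.
\end{proof}

\subsection{Recovery of low degrees}

\begin{proposition}\label{prop:recovery}
There is $c_1>0$ with the following property. Let $\cY$ have fill distance at
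most $q$, and let $1\le M\le c_1/q$. There is a linear map $f\mapsto\mu_f$
from $\Pol_M$ to the measures on $\cY$, independent of $(v,b)$, such that
\[
 K^{1/2}\mu_{K^{-1/2}f}=f+\cE f,\qquad \Pi_{\le M+2}\,\cE f=0,
\]
and
\[
 \sum_\ell(1+q\ell)^\alpha\|\Pi_\ell\cE f\|^2\le C(qM)^{4+2\alpha}\|f\|^2 .
\]
\end{proposition}

\begin{proof}
Replace $\cY$ by a maximal $q$-separated subset, which has fill distance at
most $2q$. Let $N=\lfloor c_0/q\rfloor$. For small $c_1$ we have $N\ge M+2$.
By \eqref{eq:MZ} and duality, the map
$a\mapsto\Pi_{\le N}\sum_ya_y\delta_y$ has a linear right inverse of norm at
most $Cq$. This defines $\mu_f$ and gives $\Pi_{\le N}\cE=0$.

In cases (M) and (W), \eqref{eq:sobtail} bounds the sum by
$Cq^{2\tau}\|K^{-1/2}f\|^2\le C(qM)^{2\tau}\|f\|^2$, and
$2\tau\ge4+2\alpha$. In case (S), we have $\|\mu_f\|_{\TV}\le C\|f\|$ by
Cauchy--Schwarz. The sum is then at most $Ce^{C\Phi(M)-c\Phi(N)}\|f\|^2$. For
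small $c_1$ this factor decays faster than every power of $q$.
\end{proof}

\subsection{A sharp cutoff for superexponential spectra}

When $\alpha>1$, the space $V$ is asymptotically a space of polynomials,
whatever the sampling density. Let $e_1,e_2,\dots$ be an orthonormal basis of
harmonics with degrees $\ell_1\le\ell_2\le\cdots$, and let $E_n$ be the
projection onto the span of $e_1,\dots,e_n$. Then $\ell_j^2<j$ and
$\Pi_{\le L-1}\le E_n\le\Pi_{\le L}$.

\begin{proposition}\label{prop:cutoff}
In case (S) with $\alpha>1$, for each fixed $\theta$ we have almost surely
$\|\Proj-E_n\|_{\HS}^2=o(n)$.
\end{proposition}

\begin{proof}
We first note that, for $N\ge1$ and $0\ne f\in\Pol_N$,
\begin{equation}\label{eq:remez}
 \int_{\Sph}\bigl(\|f\|_\infty/|f|\bigr)^{1/(4N)}\le C .
\end{equation}
Parametrize a great circle by the angle $\vartheta$ from a maximum point of
$|f|$. On this circle, $\|f\|_\infty/|f|$ is a product of at most $2N$
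factors $|1-z|/|e^{i\vartheta}-z|$ with $z\in\mathbb C$. The square root of
such a factor has an integral that is bounded uniformly in $z$. H\"older's
inequality and polar coordinates give \eqref{eq:remez}.

Let $d_k$ be the maximum of $|\det(e_j(z_i))_{i,j\le n}|$ subject to
$z_i=y_i$ for $i\le k$. The squared determinant has integral $n!$ over
$(\Sph)^n$, so $d_0\ge1$ for large $n$. Given $y_1,\dots,y_{k-1}$, take a
maximizing configuration for $d_{k-1}$ and let only $z_k$ vary. This gives
$f\in\Pol_N$, $N=\lceil L\rceil$, with $\|f\|_\infty=d_{k-1}$ and
$d_k\ge|f(y_k)|$. Since $y_k$ has a bounded density, \eqref{eq:remez} implies
$\E(d_0/d_n)^{1/(4N)}\le C^n$. By Markov's inequality and the Borel--Cantelli
lemma, almost surely $d_n\ge e^{-CL^3}$ for large $n$. Keeping only
$e_1,\dots,e_n$ in the expansion of $\Sigma$, we obtain
\begin{equation}\label{eq:detlow}
 \log\det\Sigma\ge\sum_{j\le n}\log\kappa_{\ell_j}-CL^3 .
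\end{equation}

For $t\ge0$, let $\Sigma^{(t)}$ be the matrix for the spectrum
$e^{t\ell}\kappa_\ell$. The degrees below $\ell_j$ contribute a matrix of
rank less than $j$. Thus $s_j(\Sigma^{(t)})$ is at most the trace of the
remaining part, which is at most $C_t\,ne^{(t+C)\ell_j}\kappa_{\ell_j}$ by
\eqref{eq:Sdecay}. Here $C$ does not depend on $t$. Together with
\eqref{eq:detlow}, this gives
\[
 \log\det\Sigma^{(t)}-\log\det\Sigma
 \le t\sum_{j\le n}\ell_j+CL^3+n\log(C_tn).
\]
By the Cauchy--Binet formula, $\det\Sigma^{(t)}$ is a positive combination of
exponentials in $t$, so its logarithm is convex. The derivative of the
logarithm at $0$ is $\sum_j\ell_jp_j$, where $p_j=\|\Proj e_j\|^2\in[0,1]$
and $\sum_jp_j=n$. Since $t$ can be arbitrarily large,
\[
 \sum_j|p_j-1_{j\le n}|\,|\ell_j-\ell_n|
 =\sum_j\ell_jp_j-\sum_{j\le n}\ell_j=o(L^3).
\]
For fixed $\delta\in(0,1)$, only $O(\delta n)$ indices satisfy
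$|\ell_j-\ell_n|\le\delta L$. Hence
$\|\Proj-E_n\|_{\HS}^2=\sum_j|p_j-1_{j\le n}|=o(n)$.
\end{proof}

%% ============================================================
\section{Estimation of the deformation}\label{sec:estimation}

We first compute the effect of a small deformation on the harmonics. We then
transfer this computation to the point samples and study the likelihood, both
near the true parameter and far from it.

\subsection{Harmonic coupling and the score}

For $H\in\mathfrak p$, the function $Y_H(s)=s^\top Hs$ is a harmonic of
degree two. Define
\[
 X_Hf=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}f\circ T_{\exp(tH)},\qquad
 G_H=K^{-1/2}X_HK^{1/2},\qquad S_H=G_H+G_H^* .
\]
For $H=\operatorname{diag}(-1,-1,2)/3$, the matrix entries of $X_H$ are the
derivatives at $\beta=1$ of the connection coefficients in
\cite[Theorem~4.3]{JS}. The next formulas are the degree-two case of the
coupling calculation used for gravitational lensing \cite{OH}.

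\begin{proposition}[Coupling numbers]\label{prop:coupling}
With $\chi_\ell$ as in \eqref{eq:law}, the only nonzero blocks of $S_H$ are
\[
 \Pi_\ell S_H\Pi_\ell=3\,\Pi_\ell Y_H\Pi_\ell,\qquad
 \Pi_{\ell+2}S_H\Pi_\ell=-\chi_\ell\,\Pi_{\ell+2}Y_H\Pi_\ell,
\]
and the adjoints of the latter. Moreover, $\tr(\Pi_\ell Y_H\Pi_\ell)=0$ and
\[
 \|\Pi_{\ell+2}Y_H\Pi_\ell\|_{\HS}^2
 =\frac{(\ell+1)(\ell+2)}{5(2\ell+3)}|H|^2 .
\]
In all three cases, $|\chi_\ell|\le C(1+\ell)^\alpha$, and
$\sum_{\ell\le M}\ell\chi_\ell^2\asymp M^{2+2\alpha}$ for large $M$.
\end{proposition}

\begin{proof}
The velocity of $T_{\exp(tH)}s$ at $t=0$ is
$Hs-Y_H(s)s=\frac12\nabla Y_H(s)$. Since $\Delta Y_H=-6Y_H$, the product rule
gives $4X_Hf=\Delta(Y_Hf)-Y_H\Delta f+6Y_Hf$. Thus
\begin{equation}\label{eq:Xblocks}
 \Pi_kX_H\Pi_\ell=\tfrac14(\Lambda_\ell-\Lambda_k+6)\,\Pi_kY_H\Pi_\ell .
\end{equation}
By degree and parity, only $k=\ell+2,\ell,\ell-2$ occur. The corresponding
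factors are $-\ell$, $3/2$ and $\ell+1$, which gives the blocks of $S_H$. The
trace vanishes because $Y_H$ has mean zero. By the Funk--Hecke formula,
\[
 \|\Pi_{\ell+2}Y_H\Pi_\ell\|_{\HS}^2
 =\frac{(2\ell+1)(2\ell+5)}{8\pi}\|Y_H\|^2
 \int_{-1}^1P_\ell P_{\ell+2}P_2\dd x .
\]
Here $\|Y_H\|^2=\frac{8\pi}{15}|H|^2$. By the three-term recurrence, the
integral equals $\frac{3(\ell+1)(\ell+2)}{(2\ell+1)(2\ell+3)(2\ell+5)}$.

Finally, Lemma~\ref{lem:spectra} gives $\chi_\ell\to4\tau-3$ in case (M), and
\[
 \chi_\ell=2\zeta(b)\sin b\;\ell^{1/2}\sin\varphi_{\ell+1}+O(1)
\]
in case (W). In case (S), $\chi_\ell\asymp\ell^\alpha$ for large $\ell$ by
definition.
\end{proof}

To include the variance and the range, let $\Psi=\sum_\ell\psi_\ell\Pi_\ell$
and set
\[
 \cG_h=\tfrac12L^{-1}h_1I+\tfrac12L^{-1-\gamma}h_2\Psi+L^{-1-\alpha}G_H,
 \qquad \cS_h=\cG_h+\cG_h^* .
\]
In case (M) we call $h$ \emph{admissible} if $h_2=0$. In the other cases
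every $h$ is admissible. For admissible $h$, the operator $\cS_h$ has blocks
$O(|h|L^{-1}w_\ell^\alpha)$, and Proposition~\ref{prop:coupling} gives
\begin{equation}\label{eq:HSsum}
\begin{aligned}
 \|\Pi_{\le M}\cS_h\Pi_{\le M}\|_{\HS}^2
 ={}&\frac1n\sum_{\ell\le M}(2\ell+1)
 \bigl(h_1+h_2L^{-\gamma}\psi_\ell\bigr)^2
 +\frac9{n^{1+\alpha}}\sum_{\ell\le M}\|\Pi_\ell Y_H\Pi_\ell\|_{\HS}^2\\
 &+\frac{|H|^2}{n^{1+\alpha}}\sum_{\ell\le M-2}
 \frac{2(\ell+1)(\ell+2)}{5(2\ell+3)}\chi_\ell^2 .
\end{aligned}
\end{equation}
Take $M=\lfloor\delta L\rfloor$ with $0<\delta\le1$. As $n\to\infty$, the
first term tends to
\[
 \delta^2h_1^2,\qquad
 \delta^2h_1^2+\tfrac13\zeta(b)^2\delta^3h_2^2,\qquad
 \int_0^\delta2x(h_1+h_2x^\gamma)^2\dd x
\]
in cases (M), (W) and (S), respectively. Therefore, with $c$ independent of
$\delta$,
\begin{equation}\label{eq:HSlow}
 \|\Pi_{\le\delta L}\cS_h\Pi_{\le\delta L}\|_{\HS}
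 \ge c\,\delta^{1+\alpha}|h|,\qquad n\ge n_0(\delta).
\end{equation}

\subsection{Local expansion of the covariance matrix}

The Mat\'ern case needs one separate estimate.

\begin{lemma}\label{lem:matern}
In case (M), let $\partial$ be a derivative of order $0$, $1$ or $2$ in
$(v,g)$, and let $\Sigma'=\Sigma_n(\theta')$. Uniformly for $\theta,\theta'$
in a compact set,
\[
 \|\Sigma'^{-1/2}\,\partial\Sigma_n(\theta)\,\Sigma'^{-1/2}\|\le C,\qquad
 s_j\bigl(\Sigma'^{-1/2}\,\partial\partial_b\Sigma_n(\theta)\,
 \Sigma'^{-1/2}\bigr)\le C/j .
\]
\end{lemma}

\begin{proof} See Appendix~\ref{app:matern}. \end{proof}

A dot denotes differentiation along $\lambda\mapsto\theta\oplus\lambda h$.
Since $(\theta\oplus\lambda h)\oplus\lambda'h=\theta\oplus(\lambda+\lambda')h$,
uniform bounds at $\lambda=0$ hold along the whole curve. Put
\[
 D_h=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2},\qquad
 R_h=\Sigma^{-1/2}\Sigma_n(\theta\oplus h)\Sigma^{-1/2}-I .
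\]
The Fisher information for the local parameter is the quadratic form
$\cI_n(h)=\frac12\|D_h\|_{\HS}^2$.

\begin{theorem}[Local expansion]\label{thm:local}
Let $\eta=\frac14\min\{\varepsilon,|\gamma|\}$. For large $n$ and admissible
$h$,
\[
 \|D_h\|_{\HS}\asymp|h|,\qquad \|D_h\|\le C|h|n^{-\varepsilon}.
\]
Uniformly for admissible $h$ with $|h|\le2n^\eta$,
\[
 \|R_h\|\le C|h|n^{-\varepsilon},\qquad
 \|R_h-D_h\|_{\HS}=o(1)\,|h|,\qquad
 \Bh_n(\theta,\theta\oplus h)\asymp|h|^2 .
\]
\end{theorem}

\begin{proof}
\emph{Derivatives.} For a polynomial $f$ we have
$\langle Fa,f\rangle=\sum_ia_i(K^{1/2}f)(y_i)$. Differentiation gives
$\dot F=\cG_h^*F$ in each degree. Hence, as quadratic forms,
\[
 \dot\Sigma=F^*\cS_hF,\qquad
 \ddot\Sigma=F^*\bigl(\cG_h\cS_h+\cS_h\cG_h^*+\dot\cS_h\bigr)F .
\]
Termwise differentiation is justified by \eqref{eq:TV}. In cases (M) and (W)
we have $\|\Pi_\ell Fa\|^2=O(\ell^{-4})$, and the blocks are $O(\ell^2)$. In
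case (S) the decay is faster than every power.

We claim that
\begin{equation}\label{eq:derivs}
\begin{aligned}
 |a^\top\dot\Sigma a|&\le C|h|L^{-1}\|\cW^{\alpha/2}Fa\|^2,\\
 |a^\top\ddot\Sigma a|&\le C|h|^2L^{-1-|\gamma|}\|\cW^{\alpha+1/2}Fa\|^2 .
\end{aligned}
\end{equation}
The first bound follows from \eqref{eq:banded}. In case (M), the second
follows from Lemma~\ref{lem:matern}. In cases (W) and (S),
\eqref{eq:Xblocks} shows that $G_H$ has blocks
$O(|H|(1+\ell)^{1+\alpha-\gamma})$. Thus $\cG_h$ has blocks
$O(|h|L^{-\gamma}w_\ell^{1+\alpha-\gamma})$. Differentiation in $b$
multiplies the block $\Pi_kG_H\Pi_\ell$ by
$\frac12(\psi_\ell-\psi_k)=O((1+\ell)^\gamma)$, and
$\partial_b\psi_\ell=O((1+\ell)^{1+\gamma})$. Therefore
$\dot\cS_h=L^{-1-\gamma}h_2\,\partial_b\cS_h$ and both products have blocks
$O(|h|^2L^{-1-\gamma}w_\ell^{1+2\alpha})$. This proves \eqref{eq:derivs}.

\emph{Upper bounds.} Proposition~\ref{prop:inverse} and
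Corollary~\ref{cor:matrix} give $\|D_h\|_{\HS}\le C|h|$ and
$\|D_h\|\le C|h|n^{-\varepsilon}$. For $|h|\le2n^\eta$, Gronwall's inequality
shows that $a^\top\Sigma a$ changes along the curve by a factor
$1+O(|h|n^{-\varepsilon})$. This bounds $\|R_h\|$.

Let $A=\Sigma_n(\theta\oplus h)-\Sigma-\dot\Sigma$. The sets $J_t$ do not
change along the curve. For $a$ supported in $J_t$, \eqref{eq:derivs} and
\eqref{eq:inverse} therefore give
\[
 |a^\top Aa|\le C|h|L^{-1}t^\alpha
 \min\bigl\{1,\,|h|L^{-|\gamma|}t^{1+\alpha}\bigr\}\,a^\top\Sigma a .
\]
The minimum is at most $(|h|L^{-|\gamma|})^{1/(8+8\alpha)}t^{1/8}$, and
$|h|L^{-|\gamma|}\to0$. By Corollary~\ref{cor:matrix},
$\|R_h-D_h\|_{\HS}=o(1)|h|$.

\emph{Lower bound.} The map $F\Sigma^{-1/2}$ is an isometry onto $V$. Hence
$\|D_h\|_{\HS}$ is the Hilbert--Schmidt norm of the form $\cS_h$ restricted
to $V$. Fix a small rational $\delta$, and add an auxiliary site in each
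empty cell of $\mathcal Q_{\lceil\delta n\rceil}$. After applying $T_g$, the
enlarged set has fill distance at most $q=C\delta^{-1/2}L^{-1}$. We use
Proposition~\ref{prop:recovery} with $M=\lfloor\delta L\rfloor$ and write
$\mathcal Rf=f+\cE f$. Then $qM\le C\delta^{1/2}$ and $\|\mathcal R\|\le2$.
Since $\cS_h$ changes degrees by at most two,
\[
 \mathcal R^*\cS_h\mathcal R=\Pi_{\le M}\cS_h\Pi_{\le M}+\cE^*\cS_h\cE,
 \qquad
 \|\cE^*\cS_h\cE\|\le C|h|L^{-1}\delta^{2+\alpha}.
\]
In particular, $\|\mathcal R^*\cS_h\mathcal R\|\le C|h|L^{-1}$.

Consider the $f\in\Pol_M$ for which $\mu_{K^{-1/2}f}$ gives no mass to the
auxiliary sites. They form a subspace that $\mathcal R$ maps into $V$. Its
codimension $k$ is at most $2ne^{-c/\delta}$ by Lemma~\ref{lem:sites}(d).
Restricting a form to this subspace lowers its Hilbert--Schmidt norm by at
most $2\sqrt k$ times its operator norm. With \eqref{eq:HSlow} and
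$\dim\Pol_M=(M+1)^2$, we obtain
\[
 4\|D_h\|_{\HS}\ge
 \bigl(c\delta^{1+\alpha}-C\delta^{3+\alpha}-Ce^{-c/(2\delta)}\bigr)|h| .
\]
For small $\delta$ the bracket is positive. Thus $\|D_h\|_{\HS}\asymp|h|$,
and the estimate for $\Bh_n$ follows.
\end{proof}

\subsection{Separation of distant parameters}

Theorem~\ref{thm:local} applies only in a shrinking neighbourhood of
$\theta$. We now reach all other parameters by passing to subsamples and by
using rotations.

\begin{theorem}[Global separation]\label{thm:global}
For large $n$, uniformly for $\theta$ and $\theta'=\theta\oplus h$ in a
compact set,
\[
 \Bh_n(\theta,\theta')\ge c\min\{|h|^2,\log^2n\}-C .
\]
\end{theorem}

\begin{proof}
Write $\theta'=(v',b',e^Hg)$, where now $H$ is not rescaled. In case (M),
Lemma~\ref{lem:matern} shows that $\Bh_n\le C$ for parameters that differ
only in $b$. By \eqref{eq:triangle}, we may then assume $b'=b$. For the
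sample size $m$, the local parameter of $\theta'$ has the norm $r_m$, where
\[
 r_m^2=m(v'-v)^2+m^{1+\gamma}(b'-b)^2+m^{1+\alpha}|H|^2 .
\]
If $r_n\le2n^\eta$, Theorem~\ref{thm:local} applies. Suppose otherwise, and
let $m_0=\lceil(\log n)^{1/\eta}\rceil$. If $r_{m_0}\le m_0^\eta$, then the
first $m>m_0$ with $r_m>m^\eta$ satisfies $m\le n$ and $r_m\le2m^\eta$. In
this case $\Bh_n\ge\Bh_m\ge c\log^2n$.

It remains to treat $r_{m_0}>m_0^\eta$. Put
$M=\lceil16m_0^{2+2\alpha}\rceil$ and $m=M^4$. Both are bounded by powers of
$\log n$. We have $M\ge\log^8n$, $m^\eta\ge\log n$, and
\begin{equation}\label{eq:far}
 |v'-v|+|b'-b|+|H|\ge2M^{-1/4}.
\end{equation}

\emph{Case 1: $m^{(1+\alpha)/2}|H|>\log n$.} For $Q\in\SO(3)$, let
$\theta_Q=(v',b',e^HQg)$. As a parameter, $e^HQg$ equals $e^{H_Q}e^Hg$, where
\[
 e^{2H_Q}=e^{-H}Q^\top e^{2H}Qe^{-H}.
\]
We have $H_I=0$. For the quarter turn that exchanges the extreme
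eigendirections of $H$, we have
$|H_Q|=\sqrt2(\lambda_{\max}(H)-\lambda_{\min}(H))\ge|H|$. By continuity we
can choose $Q$ with $m^{(1+\alpha)/2}|H_Q|=\log n$. Theorem~\ref{thm:local}
gives $\Bh_m(\theta',\theta_Q)\ge c\log^2n$. By \eqref{eq:triangle}, one of
$\Bh_m(\theta,\theta')$ and $\Bh_m(\theta,\theta_Q)$ is at least
$c\log^2n$. It is therefore enough to prove
\begin{equation}\label{eq:transfer}
 \Bh_n(\theta,\theta')\ge\tfrac14\Bh_m(\theta,\theta_Q)-o(1).
\end{equation}

Let $z_i=T_{g^{-1}Qg}x_i$ for $i\le m$. By isotropy of $K$, the vector
$(Z(z_i))_{i\le m}$ has covariance $\Sigma_m(\theta)$ under $\theta$. Under
$\theta'$ it has covariance $\Sigma_m(\theta_Q)$. We approximate this vector
from the data. Let $N=\lfloor c_0n^{1/3}\rfloor$. By \eqref{eq:MZ} and the
Hahn--Banach theorem, there are measures $\mu_i$ on $\{x_1,\dots,x_n\}$ with
$\|\mu_i\|_{\TV}\le2$ and $\int f\dd\mu_i=f(z_i)$ for $f\in\Pol_N$. Replacing
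$Z(z_i)$ by $\int Z\dd\mu_i$ changes each covariance by at most
$9\epsilon_N$. Here $\epsilon_N$ bounds the uniform distance from $\Pol_N$ of
all functions $K_\theta(\cdot,s')$ and $K_{\theta'}(\cdot,s')$.

In cases (M) and (W) these functions are uniformly Lipschitz, so
$\epsilon_N\le C/N$ by Jackson's theorem. In case (S) we have
$\epsilon_N\le C\exp(-cN^{\gamma/2})$. To see this, truncate the Legendre
series at degree $k$. Write $1/|gs|=\|g\|^{-1}(1-x)^{-1/2}$ with
$x=1-|gs|^2/\|g\|^2\in[0,1-c]$, and replace $(1-x)^{-1/2}$ by its Taylor
polynomial of degree $k$. The arguments of the $P_\ell$ stay in $[-1,1]$,
where $|P_\ell'|\le\ell^2$. The result has degree at most $k(2k+1)$ in $s$
and error at most $Ce^{-ck^\gamma}$.

We compare these errors with the eigenvalue bounds of
Proposition~\ref{prop:inverse} for the sample size $m$. Since $m$ is bounded
by a power of $\log n$, each of the two covariance matrices moves by $o(1)$
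in $\Bh$. Two applications of \eqref{eq:triangle} give \eqref{eq:transfer}.

\emph{Case 2: $m^{(1+\alpha)/2}|H|\le\log n$.} Let $\theta''=(v',b',g)$, and
write $\kappa_\ell'=\kappa_\ell(v',b')$. By Theorem~\ref{thm:local},
$\Bh_m(\theta',\theta'')\le C\log^2n$. In view of \eqref{eq:triangle}, it
suffices to show $\Bh_m(\theta,\theta'')\ge cM$.

Apply Proposition~\ref{prop:recovery} to $y_1,\dots,y_m$ with
$q=Cm^{-1/3}$. Under $\theta$, the linear statistics defined by the measures
$\mu_f$ have the covariance operator $K^{1/2}(I+\cE^*\cE)K^{1/2}$ on
$\Pol_M$, and $\|\cE^*\cE\|_{\HS}\le CM(qM)^4=o(1)$. The same holds under
$\theta''$ with the spectrum $\kappa'_\ell$. By \eqref{eq:triangle},
\begin{equation}\label{eq:spectralsep}
 \Bh_m(\theta,\theta'')\ge c\sum_{\ell\le M}\ell\min\{1,u_\ell^2\}-o(1),
 \qquad u_\ell=\log(\kappa'_\ell/\kappa_\ell).
\end{equation}
By \eqref{eq:far}, $|v'-v|+|b'-b|\ge M^{-1/4}$.

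In case (M), $u_\ell=v'-v$. In case (S),
$u_\ell=v'-v+(b'-b)\ell^\gamma(1+o(1))$. In both cases
$|u_\ell|\ge cM^{-1/4}$ throughout at least one of the ranges $[M/4,M/2]$
and $[3M/4,M]$. The sum in \eqref{eq:spectralsep} is then at least
$cM^{3/2}$. In case (W),
\[
 u_\ell=v'-v+\ell^{-1/2}
 \bigl(\zeta(b')\cos\varphi_\ell'-\zeta(b)\cos\varphi_\ell\bigr)
 +O(\ell^{-1}),
\]
where $\varphi'_\ell$ is the phase for $b'$. The same conclusion holds if
$|v'-v|\ge\frac12M^{-1/4}$. Otherwise $|b'-b|\ge\frac12M^{-1/4}$, and
$u_\ell=o(1)$ for $\ell>M/2$. Geometric sums and summation by parts then give
\[
 \sum_{M/2<\ell\le M}\ell^{1/2}u_\ell\cos\varphi_\ell
 =-\tfrac14\zeta(b)M+O(M^{1/2}).
\]
By Cauchy--Schwarz, the sum in \eqref{eq:spectralsep} is at least $cM$.
\end{proof}

\subsection{Optimal rates and efficiency}

Let $\Theta=\Theta_v\times\Theta_b\times\Theta_g$, where $\Theta_v$ and
$\Theta_b$ are compact intervals and $\Theta_g$ is a compact set of
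deformations. Let $\theta_0=(v_0,b_0,g_0)\in\Theta$ be the true parameter,
with $v_0$ and $b_0$ interior points. Let
$\widehat\theta_n=\theta_0\oplus\widehat h_n$ be any measurable maximizer of
the likelihood over $\Theta$.

We call $g_0$ \emph{regular} if, near $0$, the set
$\{H\in\mathfrak p:e^Hg_0\in\Theta_g\}$ is a smooth submanifold without
boundary, with tangent space $\mathfrak t\ne0$. Interior points of $\Theta_g$
are regular. We put $\cT=\R^2\times\mathfrak t$ in cases (W) and (S), and
$\cT=\R\times\{0\}\times\mathfrak t$ in case (M). The orthogonal projection
of $h$ onto $\cT$ is $h^{\cT}$. In the next theorem, $\cI_n$ is the
information at $\theta_0$, regarded as a matrix on $\cT$.

\begin{theorem}[Optimal estimation]\label{thm:main}
Let the radial family be of type (M), (W) or (S). For almost every sequence
of sites, the following statements hold.
\begin{enumerate}[label=(\alph*)]
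\item For every $p>0$, $\limsup_n\E|\widehat h_n|^p<\infty$. Thus the error
in the deformation is at most of order
\[
 n^{-(1+\alpha)/2}\asymp
 \Bigl(\sum_{\ell\le\sqrt n}\ell\chi_\ell^2\Bigr)^{-1/2}.
\]
\item If $g_0$ is regular, then the eigenvalues of $\cI_n$ lie in $[c,C]$ for
large $n$, and $\cI_n^{1/2}\widehat h_n^{\cT}$ converges in law, with all
moments, to a standard normal vector $\mathsf N$ in $\cT$.
\item If $g_0$ is regular, then for all estimators $\widetilde h_n$ with
values in $\cT$ and every nonnegative quadratic form $\mathsf q$,
\[
 \lim_{r\to\infty}\liminf_{n\to\infty}\ \sup_h\
 \E_{\theta_0\oplus h}\,
 \mathsf q\bigl(\cI_n^{1/2}(\widetilde h_n-h^{\cT})\bigr)
 \ge\E\,\mathsf q(\mathsf N).
\]
The supremum is over admissible $h$ with $|h|\le r$ and
$\theta_0\oplus h\in\Theta$. Equality holds for $\widehat h_n^{\cT}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\cL_n(h)$ be the likelihood ratio of $\theta_0\oplus h$ to
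$\theta_0$, and let $\xi_n=\cL_n^{1/8}$. Under $\theta_0\oplus h$, each
partial derivative of $\log\cL_n(h)$ has the form
$\frac12(z^\top Dz-\tr D)$ with $z$ standard normal. Here $D$ is the matrix
$D_{h'}$ at the parameter $\theta_0\oplus h$, for some $|h'|\le C$, because
the chart $H\mapsto e^Hg_0$ has bounded derivatives on compact sets. By
Theorem~\ref{thm:local} and Lemma~\ref{lem:matern}, $\|D\|_{\HS}\le C$. A
change of measure therefore gives
\[
 \E\,\xi_n(h)^8=1,\qquad \E|\nabla\xi_n(h)|^8\le C,\qquad
 \E\,\xi_n(h)^4=e^{-\Bh_n(\theta_0,\theta_0\oplus h)} .
\]
On a unit cube $\Omega\subset\R^7$, the Gagliardo--Nirenberg inequality reads
$\sup_\Omega|\xi|\le C\|\xi\|_{W^{1,8}}^{14/15}\|\xi\|_{L^4}^{1/15}$. By
H\"older's inequality,
\[
 \E\sup_\Omega\xi_n\le
 C\sup_{h\in\Omega}e^{-\Bh_n(\theta_0,\theta_0\oplus h)/60}.
\]
On the cubes that meet the rescaled parameter set we have
$|h|\le Cn^{(1+\alpha)/2}$. Theorem~\ref{thm:global} thus gives
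$\Bh_n\ge c\log^2(2+|h|)-C$. Since $\xi_n(\widehat h_n)\ge1$, summation over
the cubes yields
\begin{equation}\label{eq:tail}
 \Pr(|\widehat h_n|>r)\le C_pr^{-p}\qquad\text{for all }p>0,\ r\ge1 .
\end{equation}
This bound is uniform in the true parameter, and it proves (a).

(b) Let $z$ be the data vector multiplied by $\Sigma_n(\theta_0)^{-1/2}$.
Then
\begin{equation}\label{eq:loglik}
 \log\cL_n(h)=-\tfrac12\log\det(I+R_h)
 +\tfrac12z^\top\bigl(I-(I+R_h)^{-1}\bigr)z .
\end{equation}
For bounded admissible $h$, Theorem~\ref{thm:local} and a second-order
expansion give
\begin{equation}\label{eq:LAN}
 \log\cL_n(h)=U_n(h)-\tfrac12\cI_n(h)+o_P(1),\qquad
 U_n(h)=\tfrac12(z^\top D_hz-\tr D_h).
\end{equation}
The variable $U_n(h)$ is linear in $h$ and has variance
$\cI_n(h)\asymp|h|^2$. It is asymptotically normal by Lyapunov's theorem,
since $\|D_h\|\to0$.

In case (M) the range separates from the other parameters:
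\begin{equation}\label{eq:split}
 \log\cL_n(h)=\log\cL_n(h_1,0,H)+\log\cL_n(0,h_2,0)+o_P(1).
\end{equation}
Indeed, let $R'=R_{(h_1,0,H)}$ and $R''=R_{(0,h_2,0)}$. By
Lemma~\ref{lem:matern}, $\|R'\|=O(L^{-1})$. The same lemma shows that $R''$
has trace norm $O(\log n)$ and that $R_h-R'-R''$ has trace norm
$O(L^{-1}\log n)$. The matrices $I+R_h$, $I+R'$ and $I+R''$ have bounded
inverses. Up to errors that vanish in trace norm, we thus have
\[
 I+R_h=(I+R')(I+R''),\qquad
 (I+R_h)^{-1}=(I+R')^{-1}+(I+R'')^{-1}-I .
\]
Inserting these relations into \eqref{eq:loglik} proves \eqref{eq:split}.

By Morrey's inequality and the bounds in (a), the processes $\cL_n$ are tight
for locally uniform convergence. Consider a subsequence along which
$\cI_n\to\cI$ and $(U_n,\cL_n,\widehat h_n)$ converges in law to
$(U,\cL,\widehat h)$. Then $\cL=\exp(U-\frac12\cI)$ on admissible $h$. In
case (M) this is multiplied by a factor depending only on $h_2$, which is
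positive at $\widehat h$ because $\cL(\widehat h)\ge1$. The rescaled sets of
deformations converge to $\mathfrak t$, and $\widehat h$ maximizes $\cL$ over
the limiting parameter set. Hence $\widehat h^{\cT}$ is the unique maximizer
of $U-\frac12\cI$ on $\cT$. Regarding $U_n$ as a vector in $\cT$, we conclude
that
\begin{equation}\label{eq:linear}
 \widehat h_n^{\cT}=\cI_n^{-1}U_n+o_P(1).
\end{equation}
Together with \eqref{eq:tail}, this proves (b).

(c) By \eqref{eq:LAN}, the model is locally asymptotically normal in the
parameter $\cI_n^{1/2}h^{\cT}$, with identity information. The inequality is
then the H\'ajek--Le Cam minimax bound \cite[Theorem~3.11.5]{VW}. By
\eqref{eq:linear} and Le Cam's third lemma,
$\cI_n^{1/2}(\widehat h_n-h_n)^{\cT}\Rightarrow\mathsf N$ under
$\theta_0\oplus h_n\in\Theta$, for every bounded admissible sequence $h_n$.
The uniform bound \eqref{eq:tail} gives convergence of the risks.
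\end{proof}

\subsection{Explicit formula for the information}

\begin{theorem}[Limiting information]\label{thm:explicit}
Let the family be of type (S) with $\alpha>1$, and suppose that
$\chi_\ell\sim\chi\,\ell^\alpha$ at $b_0$. Then, almost surely,
\[
 \cI_n(h)\longrightarrow
 \frac12h_1^2+\frac23h_1h_2+\frac14h_2^2+\frac{\chi^2}{20(1+\alpha)}|H|^2 .
\]
The limit depends neither on the sampling density nor on $g_0$.
\end{theorem}

\begin{proof}
Fix $h$ and $r\ge1$, and let
$\cS^{(r)}=\Pi_{\le rL}\cS_h\Pi_{\le rL}$. The difference $\cS_h-\cS^{(r)}$
has blocks $O(r^{-1/8}L^{-1}w_\ell^{\alpha+1/8})$. By
Proposition~\ref{prop:inverse} and Corollary~\ref{cor:matrix}, its
restriction to $V$ has Hilbert--Schmidt norm at most $Cr^{-1/8}$. By
Proposition~\ref{prop:cutoff},
\[
 \|\Proj\cS^{(r)}\Proj-E_n\cS_hE_n\|_{\HS}
 \le2\|\cS^{(r)}\|\,\|\Proj-E_n\|_{\HS}
 \le Cr^\alpha L^{-1}\,o(L).
\]
Letting first $n$ and then $r$ tend to infinity, we find
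$\|D_h\|_{\HS}=\|E_n\cS_hE_n\|_{\HS}+o(1)$. We now use \eqref{eq:HSsum} with
$M=L-1$ and $M=L$. In both cases the three terms tend to
$\int_0^12x(h_1+h_2x)^2\dd x$, to $0$, and to
$\chi^2|H|^2/(10+10\alpha)$.
\end{proof}

\subsection{Prediction with the estimated kernel}

Let $\widehat Z_\theta$ be the kriging predictor of $Z(x_{n+1})$ from the
first $n$ values, computed with $K_\theta$, and let $\varsigma_\theta^2$ be
its nominal error variance. For the families with $\alpha>0$, the fitted
kernel predicts asymptotically as well as the true one in the following
sense.

\begin{corollary}\label{cor:prediction}
In cases (W) and (S), for almost every sequence of sites,
\[
 \frac{\widehat Z_{\widehat\theta_n}-\widehat Z_{\theta_0}}
 {\varsigma_{\theta_0}}\to0,\qquad
 \frac{\varsigma_{\widehat\theta_n}}{\varsigma_{\theta_0}}\to1
\]
in probability. In particular,
$(Z(x_{n+1})-\widehat Z_{\widehat\theta_n})/\varsigma_{\widehat\theta_n}
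\Rightarrow N(0,1)$.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:local} to $\Sigma=\Sigma_{n+1}$. For bounded $h$,
all variances under $\theta_0\oplus h$ and $\theta_0$ agree up to a factor
$1+o(1)$. With \eqref{eq:tail}, this gives the second limit.

Let $a$ be the coefficient vector of the kriging error. Its last entry is
$1$, and the first $n$ entries of $\Sigma a$ vanish. Differentiation gives
$\dot a^\top\Sigma\dot a=-\dot a^\top\dot\Sigma a$. In every bounded local
direction we therefore have
$(\dot a^\top\Sigma\dot a)^{1/2}\le Cn^{-\varepsilon}\varsigma_\theta$. Thus
the gradient of
$h\mapsto\widehat Z_{\theta_0\oplus h}/\varsigma_{\theta_0}$ is a centered
Gaussian vector of size $O(n^{-\varepsilon})$ on bounded sets. Morrey's
inequality and \eqref{eq:tail} give the first limit.
\end{proof}

%% ============================================================
\section{Examples}\label{sec:examples}

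\subsection{Smooth radial families}

For the Gaussian kernel $\sigma^2\exp(-r^2/(2\rho^2))$, put $e^v=\sigma^2$
and $z=e^b=\rho^{-2}$. The Legendre expansion of $e^{zx}$ gives
\[
 \kappa_\ell=\frac{4\pi\sigma^2e^{-z}z^\ell}{(2\ell+1)!!}
 \sum_{j\ge0}\frac{(z^2/4)^j}{j!\,(\ell+\frac32)_j}.
\]
The series is $1+O(1/\ell)$, and its derivatives in $b$ are $O(1/\ell)$. The
family is therefore of type (S) with $\alpha=2$ and
$\chi_\ell\sim2\rho^2\ell^2$. The deformation term in
Theorem~\ref{thm:explicit} equals $\rho^4|H|^2/15$.

For the inverse multiquadric $\sigma^2(1+r^2/\rho^2)^{-1/2}$, write
$\rho=(1-z)/\sqrt z$ with $z=e^b<1$. The generating function of the Legendre
polynomials gives $\kappa_\ell=4\pi\sigma^2(1-z)z^\ell/(2\ell+1)$, so
$\alpha=1$. Every $\alpha>0$ occurs: take
$\kappa_\ell=e^{v+b\ell^\alpha}$ with $b<0$ if $\alpha\le1$, and
$\kappa_\ell=e^{v+b\ell}(\ell!)^{1-\alpha}$ if $\alpha>1$.

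\subsection{Axis and deformation strength}

We now let $\Theta_g$ consist of the axial deformations \eqref{eq:axial},
with $u\in\Sph$ and $\beta$ in a compact interval of $(0,\infty)$ that has
$\beta_0$ in its interior. The sign of $\widehat u_n$ is chosen so that
$\widehat u_n\cdot u_0\ge0$.

\begin{corollary}\label{cor:axial}
Let $\beta_0\ne1$. For almost every sequence of sites and each family of type
(M), (W) or (S), the estimators $\widehat\beta_n$ and $\widehat u_n$ have
errors of exact order $n^{-(1+\alpha)/2}$ and are efficient in the sense of
Theorem~\ref{thm:main}. For the Gaussian kernel,
\begin{align*}
 n^{3/2}\log\frac{\widehat\beta_n}{\beta_0}
 &\Rightarrow N\Bigl(0,\frac{45}{2\rho_0^4}\Bigr),\\
 n^{3/2}(\widehat u_n-u_0)
 &\Rightarrow N\Bigl(0,\frac{30}{\rho_0^4(\beta_0-\beta_0^{-1})^2}
 (I-u_0u_0^\top)\Bigr),\\
 \Bigl(n^{1/2}\log\frac{\widehat\sigma_n^2}{\sigma_0^2},\
 n\log\frac{\widehat\rho_n}{\rho_0}\Bigr)
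 &\Rightarrow N\left(0,\begin{pmatrix}18&12\\12&9\end{pmatrix}\right).
\end{align*}
The convergence is joint, and the three limits are independent.
\end{corollary}

\begin{proof}
For $g=\beta^{-1/3}A_{u,\beta}$, the coordinate $H$ at $g_0$ is given by
$e^{2H}=g_0^{-1}g^\top g\,g_0^{-1}$. Let $t=\log(\beta/\beta_0)$, and let
$w\perp u_0$ be the increment of $u$. To first order,
\[
 H=t\bigl(u_0u_0^\top-\tfrac13I\bigr)
 +\tfrac12(\beta_0-\beta_0^{-1})(u_0w^\top+wu_0^\top),
\]
so that $|H|^2=\frac23t^2+\frac12(\beta_0-\beta_0^{-1})^2|w|^2$. For
$\beta\ne1$, the matrix $g^\top g$ determines $\beta$ and $\pm u$. Thus $g_0$
is regular, and Theorem~\ref{thm:main} applies. For the Gaussian kernel we
invert the form in Theorem~\ref{thm:explicit} and use $\log\rho=-b/2$.
\end{proof}

\subsection{Testing isotropy}

For $\beta_0=1$ the axis is not identifiable. The limit of the likelihood
ratio is then a projection onto a cone, as in Chernoff's theorem \cite{Che}.

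\begin{corollary}\label{cor:test}
Under the assumptions of Theorem~\ref{thm:explicit}, let $\beta_0=1$. For
almost every sequence of sites, twice the logarithm of the likelihood ratio
of the fitted axial model to the fitted isotropic model converges in law to
\[
 \tfrac32\max_{u\in\Sph}\,(u^\top Gu)^2,
\]
where $G$ is a standard normal element of $\mathfrak p$.
\end{corollary}

\begin{proof}
We have $\beta^{-1/3}A_{u,\beta}=\exp(t(uu^\top-I/3))$ with $t=\log\beta$.
The rescaled sets of deformations therefore converge to the cone
$\{t(uu^\top-I/3):t\in\R,\ u\in\Sph\}$. Both maximizers are tight by
\eqref{eq:tail}, and $\cL_n$ converges in law, locally uniformly, to
$\exp(U-\frac12\cI)$. By Theorem~\ref{thm:explicit}, $\cI$ has no mixed terms
between $(h_1,h_2)$ and $H$, and it is a multiple of $|H|^2$ on
$\mathfrak p$. The limit is thus the maximum of
$2\langle G,H\rangle-|H|^2$ over the cone. Since $|uu^\top-I/3|^2=2/3$,
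maximizing over $t$ gives the result.
\end{proof}

%% ============================================================
\section{Conclusion and outlook}

For the families treated here, the accuracy with which a normalized linear
deformation can be estimated is set by the coupling between the degrees
$\ell$ and $\ell+2$, summed up to $\ell=\sqrt n$. Maximum likelihood reaches
this accuracy with the optimal constant at regular parameters, also when the
variance and the range are unknown. What matters is how quickly the spectrum
changes from one degree to the next. The edge of the Wendland kernel adds an
oscillation of relative size $\ell^{-1/2}$ to the spectrum. This leaves the
native space unchanged but improves the rate from $n^{-1/2}$ to $n^{-3/4}$.

The results are asymptotic, and we have not examined their accuracy at the
sample sizes used in \cite{JS}. For $\alpha\le1$, the limit law is normalized
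by the exact information $\cI_n$, whose limit we have not identified. Our
proofs also require exact observations and a correctly specified radial
family. It would be useful to know the rates in the presence of a nugget, and
whether \eqref{eq:law} can be attained when the radial family is unknown.

%% ============================================================
\begin{thebibliography}{99}

\bibitem{AC} E.~Anderes and S.~Chatterjee. Consistent estimates of deformed
isotropic Gaussian random fields on the plane. \emph{Ann. Statist.} 37
(2009), 2324--2350.

\bibitem{AS} E.~Anderes and M.~L. Stein. Estimating deformations of isotropic
Gaussian random fields on the plane. \emph{Ann. Statist.} 36 (2008),
719--741.

\bibitem{BFFP} M.~Bevilacqua, T.~Faouzi, R.~Furrer and E.~Porcu. Estimation
and prediction using generalized Wendland covariance functions under fixed
domain asymptotics. \emph{Ann. Statist.} 47 (2019), 828--856.

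\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Cas} S.~Castruccio. Efficient estimation for Gaussian fields under
infill asymptotics: a unified theory. arXiv:2612.19977, 2026.

\bibitem{Che} H.~Chernoff. On the distribution of the likelihood ratio.
\emph{Ann. Math. Statist.} 25 (1954), 573--578.

\bibitem{HL} D.~Hanson and A.~Lewis. Estimators for CMB statistical
anisotropy. \emph{Phys. Rev. D} 80 (2009), 063004.

\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical
Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{JS} J.~J\"ager and F.~Stallbauer. A deformation approach to axially
symmetric kernels on the sphere: harmonic coupling and regularity.
arXiv:2609.27419, 2026.

\bibitem{JSW} K.~Jetter, J.~St\"ockler and J.~D. Ward. Error estimates for
scattered data interpolation on spheres. \emph{Math. Comp.} 68 (1999),
733--747.

\bibitem{MNW} H.~N. Mhaskar, F.~J. Narcowich and J.~D. Ward. Spherical
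Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math.
Comp.} 70 (2001), 1113--1130.

\bibitem{NSWW} F.~J. Narcowich, X.~Sun, J.~D. Ward and H.~Wendland. Direct
and inverse Sobolev error estimates for scattered data interpolation via
spherical basis functions. \emph{Found. Comput. Math.} 7 (2007), 369--390.

\bibitem{NW} F.~J. Narcowich and J.~D. Ward. Scattered data interpolation on
spheres: error estimates and locally supported basis functions. \emph{SIAM J.
Math. Anal.} 33 (2002), 1393--1410.

\bibitem{OH} T.~Okamoto and W.~Hu. Cosmic microwave background lensing
reconstruction on the full sky. \emph{Phys. Rev. D} 67 (2003), 083002.

\bibitem{QBL} A.~Qaqish, S.~Banerjee and D.~Li. Sharp asymptotic theory of
maximum likelihood estimation for Gaussian processes with an RBF kernel.
arXiv:2610.10080, 2026.

\bibitem{RSZ} E.~A. Rakhmanov, E.~B. Saff and Y.~M. Zhou. Minimal discrete
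energy on the sphere. \emph{Math. Res. Lett.} 1 (1994), 647--662.

\bibitem{SG} P.~D. Sampson and P.~Guttorp. Nonparametric estimation of
nonstationary spatial covariance structure. \emph{J. Amer. Statist. Assoc.}
87 (1992), 108--119.

\bibitem{SW} A.~B. Simas and J.~Wallin. Local asymptotic normality for
spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105,
2026.

\bibitem{Stein} M.~L. Stein. \emph{Interpolation of Spatial Data: Some Theory
for Kriging}. Springer, 1999.

\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American
Mathematical Society, 1975.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence
and Empirical Processes}. Springer, 1996.

\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge
University Press, 2005.

\bibitem{XS} W.~Xu and M.~L. Stein. Maximum likelihood estimation for a
smooth Gaussian random field model. \emph{SIAM/ASA J. Uncertain. Quantif.} 5
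(2017), 138--175.

\bibitem{Zhang} H.~Zhang. Inconsistent estimation and asymptotically equal
interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}
99 (2004), 250--261.

\end{thebibliography}

\appendix

%% ============================================================
\section{Derivation of the Mat\'ern and Wendland spectra}\label{app:spectra}

\begin{proof}[Proof of Lemma~\ref{lem:spectra}]
Both kernels are restrictions of integrable positive definite radial
functions on $\R^3$. Each $\kappa_\ell$ is therefore the integral of a
squared Bessel function against a nonnegative, nonzero density, and is
positive \cite{NW}. It remains to find the asymptotics of
$\kappa_\ell=2\pi\int_{-1}^1K P_\ell\dd x$, where $K$ is regarded as a
function of $x=1-r^2/2$.

We use three facts. First, the Legendre equation shows that
$\int fP_\ell\dd x=O(\ell^{-2N})$ for $f\in C^{2N}[-1,1]$. Second, Rodrigues'
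formula gives
\begin{equation}\label{eq:power}
 \int_{-1}^1r^{2p}P_\ell(x)\dd x=2^{2p+1}\frac{(-p)_\ell}{(p+1)_{\ell+1}} .
\end{equation}
For half-integers $p$, this is a nonzero multiple of
$\ell^{-2p-2}(1+O(1/\ell))$, and the quotient of consecutive terms is
$(\ell-p)/(\ell+p+2)$. Third, locally uniformly for $0<b<\pi$,
\begin{equation}\label{eq:edge}
\begin{aligned}
 &\int_{\cos b}^1\frac{(x-\cos b)^j}{j!}P_\ell(x)\dd x\\
 &\qquad=\Bigl(\frac{\sin b}\ell\Bigr)^{j+1}\sqrt{\frac2{\pi\ell\sin b}}
 \Bigl[\cos\Bigl(\bigl(\ell+\tfrac12\bigr)b-\tfrac\pi4
 -\tfrac{(j+1)\pi}2\Bigr)+O(\ell^{-1})\Bigr].
\end{aligned}
\end{equation}
The left side is the $(j+1)$-fold integral of $P_\ell$. For $j=-1$, it is to
be read as $P_\ell(\cos b)$, and \eqref{eq:edge} is Laplace's formula
\cite[Theorem~8.21.2]{Sze}. The general case follows by induction from
$\int_x^1P_\ell=(P_{\ell-1}(x)-P_{\ell+1}(x))/(2\ell+1)$.

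The Mat\'ern kernel has the form
\begin{equation}\label{eq:maternform}
 e^v\bigl[f_b(r^2)+r^{2\tau-2}\bigl(c_\tau+r^2\widetilde f_b(r^2)\bigr)\bigr],
\end{equation}
where $c_\tau\ne0$ does not depend on $b$, and $f_b,\widetilde f_b$ are
entire functions that depend smoothly on $b$. After subtracting finitely many
odd powers of $r$, the remainder is as smooth in $x$ as we wish. Hence
$\kappa_\ell$ is a constant multiple of \eqref{eq:power} with $p=\tau-1$, up
to a factor $1+O(\ell^{-2})$. This proves the claims for (M).

Up to a constant, $\phi_{3,k}$ is obtained from $(1-r)_+^{k+2}$ by applying
$f\mapsto\int_r^1tf(t)\dd t$ exactly $k$ times. On $[0,1]$ it is thus a
polynomial whose lowest odd power is $r^{2k+1}=r^{2\tau-2}$, and it has a
zero of exact order $2k+2=2\tau-1$ at $1$. We subtract from the kernel its
odd powers of $r$ and finitely many multiples of $(x-\cos b)_+^j/j!$ with
$j\ge2\tau-1$. The remainder is again as smooth as we wish. By
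\eqref{eq:power} and \eqref{eq:edge}, the two leading contributions have the
orders $\ell^{-2\tau}$ and $\ell^{-2\tau-1/2}$, and all others are
$O(\ell^{-2\tau-1})$. This is the expansion of $\kappa_\ell$.

The first two $b$-derivatives of the kernel have the same structure, with the
order of the zero at the edge lowered by one and by two. In the first
derivative, the leading edge coefficient is multiplied by $\sin b$. Thus
\[
 \partial_b\kappa_\ell=C_\tau e^v\ell^{-2\tau}
 \bigl(-\zeta(b)\ell^{1/2}\sin\varphi_\ell+O(1)\bigr),\qquad
 \partial_b^2\kappa_\ell=O(\ell^{-2\tau+3/2}).
\]
The estimates for $\psi_\ell$ and $\partial_b\psi_\ell$ follow.
\end{proof}

%% ============================================================
\section{Proof of the estimates for point sets}\label{app:sites}

\begin{proof}[Proof of Lemma~\ref{lem:separated}]
We use the Jackson kernel
\[
 \mathcal J(\cos\vartheta)
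 =\Bigl(\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Bigr)^4
 \le\min\Bigl\{1,\Bigl(\frac{\pi}{N\vartheta}\Bigr)^4\Bigr\}.
\]
It is a polynomial of degree less than $2N$ with $\mathcal J(1)=1$. On the
sphere, $\int\mathcal J\asymp N^{-2}$ and
$\int\vartheta\mathcal J\le CN^{-3}$. Since
$|1-P_\ell(\cos\vartheta)|\le\ell\vartheta$, its spectral coefficients
satisfy $|j_\ell|\le CN^{-2}$ for all $\ell$ and $j_\ell\ge cN^{-2}$ for
$\ell\le cN$.

Let $N\ge C/q$. A packing argument shows that
$\sum_{y\in\cY}\mathcal J(s\cdot y)\le2$ for all $s$, and that the
off-diagonal row sums of $(\mathcal J(y\cdot y'))_{y,y'\in\cY}$ are at most
$1/2$. The inverse of this matrix has $\ell^1$-norm at most $2$, which gives
the required polynomials. The same bounds and Cauchy--Schwarz give
\begin{gather*}
 \tfrac12|a|^2\le\sum_\ell j_\ell\|\Pi_\ell\mu\|^2
 \le CN^{-2}\|\Pi_{\le2N}\mu\|^2,\\
 cN^{-4}\|\Pi_{\le cN}\mu\|^2
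 \le\int_{\Sph}\Bigl(\sum_ya_y\mathcal J(s\cdot y)\Bigr)^2\dd s
 \le CN^{-2}|a|^2 .
\end{gather*}
In each line we choose $N$ as a suitable multiple of $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sites}]
In each part we apply the Borel--Cantelli lemma.

(a) The probability of a pair at distance less than $n^{-2}$ is $O(n^{-2})$.
By a covering argument, the probability that the fill distance exceeds
$n^{-1/3}$ is at most $Cn\exp(-cn^{1/3})$.

(b) The number of pairs within distance $r$ has mean at most $Cn^2r^2$ and
variance at most $C(n^2r^2+n^3r^4)$. For $r=1/(tL)$ and $t\ge1/4$, both are
at most $Cnt^{-2}$. By Chebyshev's inequality, the number exceeds its mean by
$nt^{-3/2}$ with probability at most $Ct/n$. These probabilities are summable
over dyadic $n$ and dyadic $t\le n^{3/4}$. For the largest such $t$ we have
$Cnt^{-3/2}<1$, so there is no pair. The number of pairs is monotone in $n$
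and in $r$, which gives the claim for all $n$ and $t$.

(c) Replace $n$ by an independent Poisson number of sites with mean $2n$.
This number is at least $n$ except with probability $e^{-cn}$. The variables
$e^{N_\Omega}$ then become independent, with bounded fourth moments. Their
sum exceeds its mean by $n$ with probability $O(n^{-2})$.

(d) A given cell is empty with probability at most $e^{-c/\delta}$. Moving
one site changes the number of empty cells by at most one. By the bounded
differences inequality, the claim fails with probability at most
$\exp(-2ne^{-2c/\delta})$.
\end{proof}

%% ============================================================
\section{Proof of the derivative bounds for the Mat\'ern kernel}
\label{app:matern}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
For a measure $\mu$, put
$\|\mu\|_{-p}^2=\sum_\ell(1+\Lambda_\ell)^{-p}\|\Pi_\ell\mu\|^2$. The
function $|T_gs-T_gs'|^2$ is smooth and comparable to $|s-s'|^2$. All its
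derivatives in $g$ vanish to second order on the diagonal. By
\eqref{eq:maternform}, each of $\partial K_\theta$ and
$\partial\partial_bK_\theta$ is the sum of a smooth kernel and a kernel $k$
with
\[
 |\nabla_{s,s'}^jk(s,s')|\le C_j|s-s'|^{2p-2-j},\qquad j\ge0 .
\]
Here $p=\tau$ in the first case and $p=\tau+1$ in the second.

Using a smooth partition of unity, write the whole kernel as
$\sum_{i\ge0}k_i$. The piece $k_0$ is smooth, and for $i\ge1$ the piece $k_i$
is supported where $|s-s'|\asymp2^{-i}$. Let $A_i=(1-4^{-i}\Delta)^N$ with an
integer $N>p$. Applying $A_i$ to $k_i$ in both variables gives a kernel of
size $O(2^{-i(2p-2)})$ that is supported where $|s-s'|\le C2^{-i}$. By
Schur's test, its operator norm is $O(2^{-2ip})$. Therefore
\begin{equation}\label{eq:schur}
 \sum_i\Bigl|\iint k_i\dd\mu\dd\mu\Bigr|
 \le C\sum_i2^{-2ip}\|A_i^{-1}\mu\|^2\le C\|\mu\|_{-p}^2 .
\end{equation}

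Now let $\mu=\sum_ia_i\delta_{x_i}$. With no derivative, \eqref{eq:schur}
gives $a^\top\Sigma_n(\theta)a\le C\|\mu\|_{-\tau}^2$. Since
$\kappa_\ell\asymp(1+\Lambda_\ell)^{-\tau}$, the same bound for $g^{-1}$ and
the image of $\mu$ under $T_g$ gives the reverse inequality. Thus
$a^\top\Sigma'a\asymp\|\mu\|_{-\tau}^2$, in agreement with
\cite[Corollary~4.7]{JS}. The first claim now follows from \eqref{eq:schur}
with $p=\tau$.

For the second claim, the vectors $a$ with $\Pi_{<M}\mu=0$ form a subspace of
codimension at most $M^2$. On this subspace,
$\|\mu\|_{-\tau-1}^2\le C(1+M)^{-2}\|\mu\|_{-\tau}^2$. We apply
\eqref{eq:schur} with $p=\tau+1$ and the min--max principle.
\end{proof}

\end{document}
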